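# Can a Prior Alone Make Thompson Sampling Robust Against Reward Poisoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling fails under reward poisoning, and Xu, Wang and Singh repair it by sampling from pseudo-posteriors. We observe that their pseudo-posterior for independent arms is an ordinary posterior under a very optimistic prior. We then ask how far a prior alone can protect the unmodified algorithm over $T$ rounds against an attack of budget $C$.

With a fixed arm set, a prior is enough. We construct one that gives the near-optimal regret $\widetilde O(d\sqrt T+dC)$ in $d$-dimensional linear bandits, and the same bound in every class of eluder dimension $d$. This prior is deliberately misspecified, which is necessary in general: on a class of three environments, every prior supported on the class has regret $\Omega(\sqrt{CT})$. With changing contexts, no prior on the reward parameter is enough. For each one, changing a single reward by $O(\ln T)$ causes linear regret.

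## 1 Introduction

Thompson sampling (Thompson, 1933) asks its user for a prior and a likelihood. It then repeatedly draws a model from the posterior and plays that model's best arm. An attacker who can alter a few rewards can steer the posterior and cause linear regret (Garcelon et al., 2020; Xu et al., 2021).

Xu, Wang and Singh (2024) give two defenses. For linear contextual bandits, they reweight the observations and inflate the variance, obtaining regret $\widetilde O(d^{3/2}\sqrt T+d^{3/2}C)$. For independent arms, they sample the value of arm $i$ from

$$\mathcal N\Big(\frac{Y_i+\overline C}{k_i+1},\ \frac1{k_i+1}\Big),$$

where $Y_i$ is the sum of its $k_i$ observed rewards and $\overline C\ge C$.

They call this distribution a pseudo-posterior, but it is exactly the Bayes update of the prior $\mathcal N(\overline C,1)$. Their algorithm for independent arms therefore trusts every reward it sees, and its whole defense lies in the prior. This suggests a question: *when the arms share structure, can a prior still make unmodified Thompson sampling robust?*

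**This work.** The answer depends on the setting and on where the prior may put its mass.

- **With fixed arms, yes (Theorem 4.1).** An explicit prior gives regret $\widetilde O(d\sqrt T+dC)$ in linear bandits, without weights or variance inflation. On fixed arm sets this improves both terms of the bound above by $\sqrt d$. To our knowledge it is the first near-optimal guarantee for posterior sampling in poisoned linear bandits.
- **In general the prior must leave the model class (Theorem 4.2).** For priors supported on a finite class of possible environments, the worst-case dependence on $C$ and $T$ is $\sqrt{CT}$, up to logarithms.
- **With changing contexts, no (Theorem 5.1).** Every prior on the reward parameter is defeated by one slightly corrupted reward. This holds with two arms in dimension eight.

## 2 Related Work

**Thompson Sampling Algorithms:** Without attacks, inflated linear Thompson sampling has regret $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013), and removing the inflation can make it fail (Hamidi and Bayati, 2020). The rate $\widetilde O(d\sqrt T)$ is known under geometric assumptions on the arms (Abeille et al., 2025), with an optimistic term in the likelihood (Zhang, 2022), and for recent efficient samplers (arXiv:2612.40460). These results concern clean rewards.

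Favoring models with a high optimal value goes back to reward-biased maximum likelihood (Kumar and Becker, 1982). The index $I_i$ in our analysis is essentially its Gaussian index (Liu et al., 2020).

**Reward Poisoning Attacks:** Cheap attacks on standard algorithms are given by Jun et al. (2018), Garcelon et al. (2020) and Xu et al. (2021). Our lower bounds differ in holding against every prior in the stated family, including priors designed with knowledge of the horizon and the budget.

**Robust Bandit Algorithms:** He et al. (2022) obtain $\widetilde O(d\sqrt T+dC)$ by weighted regression, and Liu et al. (2024) obtain it by elimination. Both terms are necessary in the worst case over arm sets (Dani et al., 2008; Bogunovic et al., 2021). Ye et al. (2023) extend weighting to classes of bounded eluder dimension.

The rate in Theorem 4.1 is thus known for algorithms built to resist attacks. What is new is that Bayes' rule on the raw poisoned data attains it. Our prior makes Thompson sampling play few distinct arms, which Bogunovic et al. (2021, 2022) enforce explicitly to dilute corruption.

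## 3 Preliminaries

Throughout, $T\ge8$ and the noise variables $\xi_t$ are independent $\mathcal N(0,1)$. The upper bounds use only that they are conditionally 1-sub-Gaussian.

### 3.1 Stochastic Bandit Setting

There are $N$ arms and a known compact class $\mathcal F\subseteq[-1,1]^N$ containing the unknown mean vector $\mu$. Playing $i(t)$ generates the reward $r^o(t)=\mu_{i(t)}+\xi_t$. We write $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $\mathcal R(T)=\sum_{t\le T}\Delta_{i(t)}$.

We measure $\mathcal F$ by its eluder dimension (Russo and Van Roy, 2013). Arms $j_1,\dots,j_m$ form a *$\delta$-eluder sequence* if for each $l$ there is $h\in\mathcal F-\mathcal F$ with

$$|h_{j_l}|>\delta,\qquad \sum_{l'<l}h_{j_{l'}}^2\le\delta^2 .$$

Let $D$ be the greatest length of such a sequence over all $\delta>1/(2T)$, or $1$ if there is none. Always $D\le N$. For the linear class $\{(x_i^\top\theta)_{i\le N}:\|\theta\|_2\le1\}$, with the $x_i$ in the unit ball of $\mathbb R^d$, we have $D=O(d\ln T)$ (Lemma C.2).

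A *scale* is a number $\delta=2^{-l}>1/(2T)$ with $l\ge0$ an integer. There are at most $\log_2 4T$ scales, and the intervals $(\delta,2\delta]$ cover $(1/T,2]$.

### 3.2 Linear Contextual Bandit Setting

Here $\mu$ lies in the unit ball of $\mathbb R^d$. Round $t$ offers contexts $x_1(t),\dots,x_N(t)$ in the unit ball, and $r^o(t)=x_{i(t)}(t)^\top\mu+\xi_t$. Regret is measured against the best context of each round.

### 3.3 Strong Reward Poisoning Attacks

The attacker knows the environment and the algorithm. After seeing the past, $i(t)$ and $r^o(t)$, it chooses $c(t)$, and the learner observes $r(t)=r^o(t)+c(t)$. The corruption level $C$ is a bound on $\sum_t|c(t)|$.

### 3.4 Unmodified Thompson Sampling

For a prior $\Pi$ on $\mathbb R^N$, the algorithm $\mathrm{TS}(\Pi)$ draws $\theta$ in round $t$ from

$$\Pi_t(d\theta)\propto\exp\Big(\sum_{s<t}\big[r(s)\theta_{i(s)}-\tfrac12\theta_{i(s)}^2\big]\Big)\,\Pi(d\theta).\tag{1}$$

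It plays $\arg\max_i\theta_i$, breaking ties uniformly at random. In the contextual setting, $\Pi$ is a prior on $\mathbb R^d$, and the value of context $x$ is $x^\top\theta$.

## 4 Robust Priors for Stochastic Bandits

The prior $\mathcal N(\overline C,1)^{\otimes N}$ pays about $\overline C$ for each arm that it tries. To benefit from structure, we want it to try only about $D$ arms. Which arms are needed depends on the data, whereas the prior is fixed in advance.

We resolve this with a sparse prior. Each of its components gives ordinary means to a set $S$ of arms and extreme means $\pm M$ to the others. One pull outside $S$ refutes the component, and large sets are unlikely a priori. So the posterior concentrates on components in which $S$ is exactly the set of arms pulled so far.

The likelihood says nothing about the signs of the extreme means of unpulled arms. We use these signs to choose the next new arm.

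> **Algorithm 1: A draw $\theta$ from the robust prior**
>
> **Params:** robustness level $\overline C$. Set $\lambda=27(\overline C+10\sqrt{T\ln T})$, $B=2\lambda^2+2\ln N$ and $M=4\sqrt B$.
>
> 1. Draw a pair $(S,a)$, with $a\in S\subseteq[N]$, with probability proportional to $e^{-B|S|}$.
> 2. Independently draw $z_a\sim\mathcal N(\lambda,1)$, and $z_i\sim\mathcal N(0,1)$ for $i\in S\setminus\{a\}$.
> 3. Call $f\in\mathcal F$ *plausible* if $z_i<z_a$ for all $i\in S\setminus\{a\}$ and
> $$\sum_{i\in S\setminus\{a\}}\Big(\frac{f_i-z_i}{z_a-z_i}\Big)^2\le\frac1{64}.$$
> 4. Let $U$ be the maximum of $f_j$ over plausible $f$ and $j\notin S$, with $\max\emptyset=-\infty$. If $U\ge z_a$, the smallest $j$ attaining it is the *nominee*.
> 5. Output $\theta_i=z_i$ on $S$, $\theta_j=M$ at the nominee if there is one, and $\theta_i=-M$ elsewhere.

Algorithm 1 uses no data. Compactness of $\mathcal F$ makes Step 4 well defined and measurable.

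**Theorem 4.1.** *Let $\Pi$ be the prior of Algorithm 1. For every $\mu\in\mathcal F$ and every attack with $C\le\overline C$, $\mathrm{TS}(\Pi)$ satisfies*

$$\mathbb E[\mathcal R(T)]\le4\lambda(1+D\log_24T)+2=O\big(D\ln T\,(\sqrt{T\ln T}+\overline C)\big).$$

*For linear bandits with any finite number of arms, this is $\widetilde O(d\sqrt T+d\overline C)$.*

**Proof Sketch:** Let $n_i$ be one plus the number of pulls of arm $i$. The posterior gives the optimistic role $a$ to an arm that nearly maximizes $I_i=(Y_i+\lambda/2)/n_i$. Hence $z_a-\mu_i\ge\lambda/(3n_i)$ for every pulled arm. The attack's effect on $z_i$ also scales as $1/n_i$, so the counts cancel in Step 3 and the true $\mu$ is plausible.

An old arm is therefore replayed only when its sample is at least $\mu^*$, which limits its total regret to $2\lambda$. The new arms split into $O(\ln T)$ eluder sequences. Appendix A has the full proof.

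**Corruption level $C$ known to the learner:** Take $\overline C=C$. For linear bandits, the bound matches the lower bounds cited in Section 2 up to logarithms.

**Corruption level $C$ unknown to the learner:** Taking $\overline C=\sqrt{T\ln T}$ gives regret $\widetilde O(D\sqrt T)$ for all $C\le\sqrt{T\ln T}$.

The robust prior puts almost all of its mass on mean vectors known to be impossible. The next theorem determines the cost of excluding them.

**Theorem 4.2.**

*(a) Let $32\ln T\le C\le T$. There is a class $\mathcal F$ of three mean vectors on three arms with the following property. For every prior $\Pi$ supported on $\mathcal F$, some $\mu\in\mathcal F$ and some attack of level $C$ give $\mathrm{TS}(\Pi)$ expected regret at least $\sqrt{CT}/25$.*

*(b) For every finite class $\mathcal F$ and every $C$, there is a prior supported on $\mathcal F$ whose expected regret, for every $\mu\in\mathcal F$ and every attack of level $C$, is*

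$$O\Big(\sqrt{DT\,\big(C+\ln(|\mathcal F|T)\big)\ln T}\Big).$$

**Proof Sketch:** In (a), the three environments form a cycle, and each can be disguised as the next. Protecting an environment requires giving it much more prior mass than its successor, which cannot be done all the way around. Part (b) uses the reward-biased prior $\Pi(f)\propto e^{\eta\max_i f_i}$.

At $C=\sqrt T$, every prior on the class in (a) has worst-case regret $\Omega(T^{3/4})$. Algorithm 1 gives $\widetilde O(\sqrt T)$ on the same class.

## 5 No Robust Prior for Contextual Linear Bandits

With fixed arms, a prior on the linear parameter already gives substantial protection. Apply Theorem 4.2(b) to a $1/T$-net of the unit ball, and count the rounding error as one more unit of corruption. This gives regret $\widetilde O(\sqrt{dT(d+C)})$.

Changing contexts remove this protection. We prove this even when the variance may be inflated. Let $\mathrm{TS}(\Pi,v)$ be the algorithm with the exponent in (1) divided by $v^2$, so that $v=1$ is the unmodified algorithm.

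**Theorem 5.1.** *There are absolute constants $c_0,T_0>0$ such that the following holds. Let $T\ge T_0$, $d\ge8$ and $0<v^2\le T/(2000\ln T)$, and let $\Pi$ be any prior on $\mathbb R^d$. Then there are a parameter $\mu$, a fixed sequence of two-armed contexts, and an attack under which $\mathrm{TS}(\Pi,v)$ has*

$$\mathbb E[\mathcal R(T)]\ge c_0T .$$

*The attack changes only the first reward, by a fixed amount of absolute value $8v^2\ln T+\frac12$.*

**Proof Sketch:** Optimism about a coordinate $y$ of the parameter is pessimism about $-y$. One corrupted reward can therefore make one tail of the posterior of $y$ negligible. The environment then offers a good arm that looks good only in that tail.

The difficulty is that decisions do not change when $\theta$ is rescaled, so an arbitrary prior might work at a very different scale from the truth. We use six extra coordinates to rule this out. Either the algorithm makes a linear number of mistakes on them, or its posterior finds the true scale. Appendix B has the full proof.

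The prior may depend on $C$, so knowing the corruption level does not help. Thus the reweighting used by Xu, Wang and Singh in the contextual setting cannot be replaced by a choice of prior on $\mu$.

## 6 Conclusion and Limitation

On a fixed arm set, a prior can supply all the robustness that linear Thompson sampling needs. For general classes, it may have to leave the class to do so. With changing contexts, no prior on the linear parameter suffices.

Our robust prior is engineered. It depends on $T$, $\overline C$ and $\mathcal F$, and it does not express a belief. We have not optimized its constants or run simulations.

Two intermediate cases remain open. We do not know whether additive regret is attainable with fixed arms using a prior on $\mathbb R^d$. Nor do we know whether it is attainable with changing contexts using a prior on nonlinear reward functions.

## A Proofs for Section 4

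### A.1 Proof of Theorem 4.1

Write $L=\ln T$. At the start of round $t\ge2$, let $P$ be the set of arms already pulled. For arm $i$, let $k_i$ be its number of pulls, $Y_i$ the sum of its observed rewards, and $c_i$ the sum of its corruptions. Set

$$n_i=k_i+1\le T,\qquad I_i=\frac{Y_i+\lambda/2}{n_i}.$$

We regard $(S,a,z)$ as latent variables drawn from the posterior together with $\theta$.

**Definition A.1 (Good Events).** $E^\mu(t)$ is the event that, for every $i\in P$, the noise in the pulls of arm $i$ sums to at most $\sqrt{8k_iL}$ in absolute value. $E^\theta(t)$ is the event that

$$S=P,\qquad I_a\ge\max_{i\in P}I_i-\frac{4L}\lambda,\qquad \Big|z_i-\frac{Y_i+\lambda\mathbf 1\{i=a\}}{n_i}\Big|\le\sqrt{\frac{8L}{n_i}}\quad\text{for all }i\in P.$$

**Lemma A.2.** *With probability at least $1-6T^{-2}$, both good events hold in all rounds $2\le t\le T$.*

**Lemma A.3.** *Suppose both good events hold in round $t$, and put $G_i=z_a-\mu_i$. Then:*

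1. *$G_i\ge\lambda/(3n_i)$ for all $i\in P$, and $G_a\le2\lambda/n_a$.*
2. *The true vector $\mu$ is plausible.*
3. *Every plausible $f$ satisfies $\sum_{i\in P\setminus\{a\}}(f_i-\mu_i)^2/G_i^2\le1/16$.*

*In particular, the algorithm plays the nominee if there is one, and plays $a$ otherwise.*

**Lemma A.4.** *On the event of Lemma A.2, at most $2+2D\log_24T$ distinct arms are played.*

*Proof of Theorem 4.1.* Work on the event of Lemma A.2. An arm played once costs at most $2\le2\lambda$.

For an arm played more than once, consider its last pull. Nominees are new arms, so this round has no nominee and the arm is $a$. Moreover, $n_a$ is its total number of pulls.

In this round $z_a\ge\mu^*$. If $P$ contains an optimal arm, this follows from Lemma A.3(1). Otherwise it follows because $\mu$ is plausible and there is no nominee. Therefore $n_a\Delta_a\le n_aG_a\le2\lambda$.

So every arm costs at most $2\lambda$, and Lemma A.4 gives $\mathcal R(T)\le4\lambda(1+D\log_24T)$. The failure event adds at most $2T\cdot6T^{-2}\le2$ to the expectation. ∎

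### A.2 Proof of Lemma A.2

Fix $j,k\le T$. Apply Lemma C.1 with multiplier $\pm\sqrt{8L/k}$ on the first $k$ pulls of the $j$-th distinct arm played, and multiplier $0$ elsewhere. The noise bound for this pair $(j,k)$ fails with probability at most $2T^{-4}$. Hence all the events $E^\mu(t)$ hold with probability at least $1-2T^{-2}$.

Now fix a history on which $E^\mu(t)$ holds. For $i\in P$,

$$|Y_i|\le k_i+\lambda/27\le k_i\lambda/4 .$$

It follows that $|I_i|\le\lambda/2$ for every arm, pulled or not.

Let $q_i=n_i^{-1/2}\exp(Y_i^2/(2n_i))$. Then $q_i\ge T^{-1/2}$, and $q_i=1$ for unpulled arms. A Gaussian integral gives

$$\mathbb E\,e^{Y_iz-k_iz^2/2}=\begin{cases}q_i,&z\sim\mathcal N(0,1),\\ q_i\,e^{\lambda I_i-\lambda^2/2},&z\sim\mathcal N(\lambda,1).\end{cases}$$

An arm $i\in P\setminus S$ has $\theta_i=\pm M$. Since $M\ge\lambda$, its likelihood factor is, for either sign, at most

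$$e^{|Y_i|M-k_iM^2/2}\le e^{-M^2/4}=e^{-4B}\le q_ie^{-2B}.$$

Put $Q=e^{-B|P|-\lambda^2/2}\prod_{i\in P}q_i$. The unnormalized posterior mass of a pair $(P,a)$ is exactly $Qe^{\lambda I_a}$. That of any pair $(S,a)$ is at most $Qe^{\lambda I_a}e^{-B|S\triangle P|}$. Therefore

$$\Pr(S\ne P)\le Ne^{\lambda^2}\sum_{m\ge1}(Ne^{-B})^m\le2N^2e^{\lambda^2-B}=2e^{-\lambda^2}\le T^{-3}.$$

Given $S=P$, the arm $a$ has probability proportional to $e^{\lambda I_a}$. So the second condition of $E^\theta(t)$ fails with probability at most $Te^{-4L}=T^{-3}$.

Given $S=P$ and $a$, the likelihood involves only $z$. The $z_i$ are then independent, with

$$z_i\sim\mathcal N\big((Y_i+\lambda\mathbf 1\{i=a\})/n_i,\ 1/n_i\big).$$

So the third condition fails with probability at most $2T^{-3}$. Summing over rounds adds $4T^{-2}$ to the failure probability. ∎

### A.3 Proof of Lemma A.3

Let $b_i=|c_i|+7\sqrt{n_iL}$ for $i\in P$. Since $|\mu_i|\le1$ and $1+2\sqrt{8L}\le7\sqrt L$,

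$$\Big|\frac{Y_i}{n_i}-\mu_i\Big|+\sqrt{\frac{8L}{n_i}}\le\frac{b_i}{n_i}.\tag{2}$$

Since $\sum_{i\in P}n_i\le2T$,

$$\|b\|_2\le C+7\sqrt{2TL}\le\lambda/27.\tag{3}$$

In particular $b_i\le\lambda/27$. Also $4L/\lambda\le\lambda/(27n_i)$, because $\lambda^2\ge108TL$.

*Part 1.* By $E^\theta(t)$ and (2), we have $z_a\ge I_a+(\lambda/2-b_a)/n_a\ge I_a$. So for every $i\in P$,

$$z_a\ge I_i-\frac{4L}\lambda\ge\mu_i+\frac\lambda{n_i}\Big(\frac12-\frac2{27}\Big)\ge\mu_i+\frac\lambda{3n_i}.$$

In the other direction, $G_a\le(\lambda+b_a)/n_a\le2\lambda/n_a$.

*Part 2.* From here on, vectors are indexed by $P\setminus\{a\}$ and division is coordinatewise. By (2), $|z_i-\mu_i|\le b_i/n_i$ on this set. Part 1 and (3) give

$$\Big\|\frac{z-\mu}G\Big\|_2\le\frac{3\|b\|_2}\lambda\le\frac19 .$$

Hence $0<\frac89G_i\le z_a-z_i\le\frac{10}9G_i$, and $\|(\mu-z)/(z_a-z)\|_2\le\frac18$. So $\mu$ is plausible.

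*Part 3.* For plausible $f$, the triangle inequality gives

$$\Big\|\frac{f-\mu}G\Big\|_2\le\frac{10}9\cdot\frac18+\frac19=\frac14 .$$

Finally, $z_a$ exceeds every other $z_i$, and $z_a\ge-1>-M$. If there is a nominee, then $z_a\le U\le1<M$. This identifies the arm played. ∎

### A.4 Proof of Lemma A.4

Every new arm after round 1 is a nominee. Consider a nominee $j$ and a plausible $f$ with $f_j=U$. Put $h=f-\mu$ and $\omega=U-\mu^*$.

We have $\omega\ge0$. Indeed, if $P$ contains an optimal arm, then $U\ge z_a\ge\mu^*$. Otherwise $U\ge\mu^*$ because $\mu$ is plausible. Define the *size* of $j$ to be

$$h_j=\Delta_j+\omega\in[0,2].$$

It bounds both $\Delta_j$ and $\omega$.

At most one nominee has size at most $1/T$. Once such an arm $i$ belongs to $P$, Lemma A.3(1) shows that every later nomination has

$$\omega\ge G_i-\Delta_i\ge\frac\lambda{3T}-\frac1T>\frac1T .$$

Now fix a scale $\delta$, and consider the group of nominees with size in $(\delta,2\delta]$. When a member $j$ is nominated, every earlier member $i$ satisfies

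$$G_i\le U-\mu_i=\Delta_i+\omega\le4\delta .$$

By Lemma A.3(3),

$$h_j>\delta,\qquad\sum_{\substack{i\text{ earlier in the group}\\ i\ne a}}h_i^2\le\delta^2 .$$

This is the eluder condition, except that one earlier arm $a$ is omitted.

Color the group with two colors in order of nomination. If the arm $a$ omitted for $j$ is in the group, give $j$ the opposite color to $a$. Otherwise color $j$ arbitrarily. Each color class is then a $\delta$-eluder sequence, so the group has at most $2D$ members. Summing over the scales, and adding the first arm and the one small nominee, proves the lemma. ∎

### A.5 Proof of Theorem 4.2

**Part (a).** Let $\phi=\frac16\sqrt{C/T}\le\frac16$, and let $\mathcal F$ consist of

$$f^1=(0,-\phi,-1),\qquad f^2=(-1,0,-\phi),\qquad f^3=(-\phi,-1,0).$$

The algorithm plays arm $i$ exactly when it samples $f^i$. By cyclic symmetry, assume that $f^2$ has the largest prior mass. Take $\mu=f^1$.

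The attacker acts only if round 1 plays arm 2, which has probability at least $1/3$. It adds $C/2$ in that round, and subtracts $C/2$ at the first pull of arm 1.

Let $A_1$ and $A_3$ be the posterior log-odds of $f^2$ against $f^1$ and against $f^3$. Both start in $[0,\infty]$. A pull with noise $\xi$ and corruption $c$ changes them as follows.

| Arm pulled | Change in $A_1$ | Change in $A_3$ |
|---|---|---|
| 2 | $\phi\,(\xi+c-\phi/2)$ | $\xi+c+\frac12-\phi$ |
| 1 | $-(\xi+c+\frac12)$ | $-(1-\phi)\big(\xi+c+\frac{1+\phi}2\big)$ |

Let $W_k$ be the total noise in the first $k$ pulls of arm 2, and let $\zeta$ be the noise in the first pull of arm 1. Note that $C\ge64$. By Lemma C.1, outside an event of probability $e^{-9/2}+e^{-C/8}+e^{-24}<0.012$, all of these quantities that are realized satisfy

$$W_k\ge-3\sqrt T,\qquad W_k\ge-\frac k4-\frac C4,\qquad\zeta\le\frac C8-1 .$$

Call a pull *exceptional* if it is a pull of arm 3 or a second pull of arm 1. Suppose that round 1 played arm 2, that the noise bounds hold so far, and that no exceptional pull has occurred.

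The corrupted pull of arm 1 only increases $A_3$. So after $k$ pulls of arm 2,

$$A_3\ge\frac C2+W_k+\frac k4\ge\frac C4 .$$

Once arm 1 has been pulled, we also have

$$A_1\ge\Big(\frac C2-\zeta-\frac12\Big)-3\phi\sqrt T-\frac{T\phi^2}2\ge\frac{3C}8-\frac{\sqrt C}2-\frac C{72}\ge\frac C4 .$$

The next pull is therefore exceptional with probability at most $2e^{-C/4}\le2T^{-8}$.

By a union bound, with probability at least $0.3$ arm 2 is played at least $T-1$ times. The expected regret is at least $0.3(T-1)\phi\ge\sqrt{CT}/25$.

**Part (b).** Take $\Pi(f)\propto e^{\eta\max_if_i}$, and let $\Gamma=2C+4\ln(|\mathcal F|T)$. For $h=f-\mu$, write $\|h\|_t^2=\sum_{s<t}h_{i(s)}^2$. Then

$$\ln\frac{\Pi_t(f)}{\Pi_t(\mu)}=\eta\big(\max_if_i-\mu^*\big)+\sum_{s<t}h_{i(s)}\big(\xi_s+c(s)\big)-\frac12\|h\|_t^2 .$$

The corruption contributes at most $2C$. By Lemma C.1 with multipliers $h_{i(s)}/2$, with probability at least $1-1/T$ the noise contributes at most $\frac14\|h\|_t^2+2\ln(|\mathcal F|T)$, for all $f$ and $t$. Also with probability at least $1-1/T$, every sampled $f$ has $\Pi_t(f)\ge1/(|\mathcal F|T^2)$.

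On these events, the sample of round $t$ satisfies

$$\tfrac14\|h\|_t^2\le\eta\,(u_t-\Delta_{i(t)})+\Gamma,\qquad\text{where }u_t=h_{i(t)} .\tag{4}$$

In particular, $\Delta_{i(t)}\le u_t+\Gamma/\eta$.

We bound $\sum_tu_t$ by the pigeonhole argument of Russo and Van Roy (2013). Fix a scale $\delta$, and consider the rounds with $u_t\in(\delta,2\delta]$ and $u_t\ge\Gamma/\eta$. By (4), they have $\|h\|_t^2\le16\eta\delta$.

Place each such round in the first bin whose current members $s$ satisfy $\sum_sh_{i(s)}^2\le\delta^2$. At most $16\eta/\delta+1$ bins are used, and each is a $\delta$-eluder sequence. These rounds thus contribute at most $(32\eta+2)D$ to $\sum_tu_t$.

Rounds not counted at any scale have $u_t\le\Gamma/\eta+1/T$. Including the failure events,

$$\mathbb E[\mathcal R(T)]\le2T\Gamma/\eta+(32\eta+2)D\log_24T+5 .$$

Take $\eta=\sqrt{T\Gamma/(D\ln T)}$. This gives the claim if $\eta\ge1$. Otherwise the claim follows from $\mathcal R(T)\le2T$. ∎

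## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

The contexts use only eight coordinates, so by marginalizing $\Pi$ we may assume $d=8$. Write $\theta=(u,y,w_1,\dots,w_6)$, with basis vectors $e_u,e_y,e_1,\dots,e_6$. We construct a random instance. By averaging, some fixed instance then gives at least the same expected regret.

Draw $\sigma\in\{\pm1\}$, $s\in\{\pm1\}^6$ and $J_1,J_2,\ldots\in[6]$, all uniformly and independently. Put $\rho=1/80$ and $A=8v^2\ln T$, and let

$$\mu=\Big(\frac12,\ \frac\sigma2,\ \rho s_1,\dots,\rho s_6\Big).$$

Set $\epsilon_i=-1$ for $i\le3$ and $\epsilon_i=1$ for $i\ge4$. To *force* a context means to offer two copies of it.

- Round 1 forces $e_y$. The attacker adds $-\sigma(A+\frac12)$, so the observed reward is $\xi_1-\sigma A$.
- Blocks of seven rounds follow. Block $k$ forces $\frac12(e_u+\epsilon_is_ie_i)$ for $i=1,\dots,6$. It ends with a *test*, which offers $\{e_{J_k},-e_{J_k}\}$.

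When $-e_{J_k}$ is chosen, negate both the context and the reward. This leaves the posterior unchanged, and the resulting noise sequence is still i.i.d. $\mathcal N(0,1)$ and independent of $(\sigma,s,J)$. With this convention, the posterior is a function of $(\sigma,s,J)$ and the noise alone.

Let $\nu_k$ be the posterior just before the test of block $k$. Define

$$R_s=\{\theta:s_iw_i>0\text{ for all }i\},\qquad H=\{\theta:|u-\tfrac12|<\tfrac18\}.$$

The following lemma says that a posterior which gets the signs right usually gets the scale right as well.

**Lemma B.1.** *For every $k$, $\ \mathbb E\,\nu_k(R_s\setminus H)\le\frac14+12e^{-k/2048}$.*

*Proof of Theorem 5.1.* Let $m=\lfloor T/28\rfloor$, and take $T_0$ sufficiently large.

**Case 1: $\mathbb E\,\nu_k(R_s^c)\ge1/32$ for all $m<k\le2m$.** A sample outside $R_s$ fails the test with probability at least $1/12$, over the choice of $J_k$ and the tie-breaking. A failure costs $2\rho$. Running $2m$ blocks therefore gives expected regret at least $m/(32\cdot480)$, which is linear in $T$.

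**Case 2: $\mathbb E\,\nu_k(R_s^c)<1/32$ for some $m<k\le2m$.** Fix this $k$. Replace its test and all later rounds by two phases:

- Force $e_u$ for $n=\lfloor T/4\rfloor$ rounds.
- In the remaining rounds, offer $\{0,x\}$, where $x=\frac12\sigma e_y-\frac14e_u$.

The last phase has at least $T/4$ rounds, and $x^\top\mu=1/8$.

*The posterior excludes small $u$.* Lemma B.1 gives $\mathbb E\,\nu_k(H^c)\le5/16$. By Markov's inequality, $\Pr(\nu_k(H)<1/16)\le1/3$. This probability is an average over the two values of $\sigma$. Hence, with probability at least $1/3$ over $s$, $J$ and the noise, $\nu_k(H)\ge1/16$ holds for *both* values of $\sigma$.

The forced phase multiplies the posterior by $\exp(-n(u-\frac12-\bar\xi)^2/(2v^2))$, where $\bar\xi$ is the average noise of that phase. With probability $1-o(1)$, we have $|\bar\xi|\le1/32$. Then $|u-\frac12-\bar\xi|$ is at most $5/32$ on $H$, and at least $7/32$ on $\{u\le\frac14\}$.

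Let $\nu^+$ and $\nu^-$ be the posteriors after this phase for $\sigma=1$ and $\sigma=-1$. On an event of probability at least $1/3-o(1)$ that is independent of $\sigma$,

$$\nu^\pm\big(u\le\tfrac14\big)\le16\,e^{-n/(100v^2)}\le T^{-2}.\tag{5}$$

*One tail of $y$ is negligible.* So far, only round 1 has depended on $\sigma$. Thus

$$\nu^\pm(d\theta)=\frac{e^{\mp Ay/v^2}\,\nu^0(d\theta)}{Z^\pm}$$

for a common measure $\nu^0$ and normalizing constants $Z^\pm$. It follows that

$$\nu^+\big(y\ge\tfrac18\big)\le e^{-A/(4v^2)}\frac{Z^-}{Z^+},\qquad\nu^-\big(y\le-\tfrac18\big)\le e^{-A/(4v^2)}\frac{Z^+}{Z^-}.$$

One of the two ratios is at most $1$. So for at least one value of $\sigma$,

$$\nu^\sigma\big(\sigma y\ge\tfrac18\big)\le e^{-A/(4v^2)}=T^{-2}.\tag{6}$$

Since $\sigma$ is uniform and independent of $s$, $J$ and the noise, (5) and (6) both hold for the actual $\sigma$ with probability at least $1/6-o(1)$.

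*The algorithm is stuck.* It can choose $x$ only if $\sigma y\ge u/2$, which requires $u\le1/4$ or $\sigma y\ge1/8$. Under (5) and (6), this has probability at most $2T^{-2}$. Choosing $0$ leaves the posterior unchanged, so with probability at least $1-2/T$ the algorithm never chooses $x$.

The expected regret is at least $(\frac16-o(1))\cdot\frac T4\cdot\frac18$. ∎

### B.2 Proof of Lemma B.1

Fix $\sigma$, $J$ and the noise. Let $\bar\xi_i$ be the average noise in the $k$ forced rounds for coordinate $i$. Outside an event of probability at most $12e^{-k/2048}$, all six averages satisfy $|\bar\xi_i|\le1/32$. Assume that they do.

Up to constants and the factor $v^{-2}$, a forced round and a test for coordinate $i$ contribute the log-likelihoods

$$-\tfrac12\Big(\tfrac12\big(u-\tfrac12\big)+\tfrac12\epsilon_is_iw_i-\tfrac12\epsilon_i\rho-\xi\Big)^2\qquad\text{and}\qquad-\tfrac12(w_i-\rho s_i-\xi)^2 .$$

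Let $m_i<k$ be the number of earlier tests of coordinate $i$. Expanding the squares shows that the posterior $\nu_{k,s}$ for the sign vector $s$ has density $p_s/Z_s$ with respect to $\Pi$, where $Z_s=\int p_s\,d\Pi$ and

$$p_s(\theta)=\exp\Big(v^{-2}\Big[\ell(\theta)+\sum_{i=1}^6s_iw_i\,g_i(u)\Big]\Big),$$

$$g_i(u)=m_i\rho+\frac k4\Big(\rho-\epsilon_i\big(u-\tfrac12\big)+2\epsilon_i\bar\xi_i\Big).$$

Neither $\ell$ nor $g_i$ depends on $s$.

Since $5\rho+2|\bar\xi_i|\le1/8$, we have $g_i(u)\le0$ whenever $\epsilon_i(u-\frac12)\ge\frac18$. That is, $g_1,g_2,g_3\le0$ when $u\le3/8$, and $g_4,g_5,g_6\le0$ when $u\ge5/8$.

Fix $s_4,s_5,s_6$. Among the eight remaining sign vectors, let $s^0$ minimize $Z_s$. On the set $K_s=R_s\cap\{u\le3/8\}$, for $i\le3$,

$$s_iw_ig_i(u)=-|w_ig_i(u)|\le s_i^0w_ig_i(u).$$

So $p_s\le p_{s^0}$ on $K_s$. Together with $Z_s\ge Z_{s^0}$, this gives $\nu_{k,s}(K_s)\le\nu_{k,s^0}(K_s)$.

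The eight sets $K_s$ are disjoint, so these eight probabilities sum to at most $1$. Hence the average over $s$ of $\nu_{k,s}(R_s\cap\{u\le3/8\})$ is at most $1/8$.

The same argument with coordinates $4,5,6$ gives the bound $1/8$ for $R_s\cap\{u\ge5/8\}$. Adding the two bounds and the probability of the excluded noise event proves the lemma. ∎

## C Inequalities

**Lemma C.1 (Ville's inequality).** *Suppose that each multiplier $\alpha_t$ is determined before $\xi_t$ is drawn. Then for every $x>0$,*

$$\Pr\Big(\exists t:\ \sum_{s\le t}\big(\alpha_s\xi_s-\alpha_s^2/2\big)\ge x\Big)\le e^{-x}.$$

This is the maximal inequality for the nonnegative supermartingale $\exp\sum_{s\le t}(\alpha_s\xi_s-\alpha_s^2/2)$.

**Lemma C.2 (Russo and Van Roy, 2013).** *For the linear class of Section 3.1, $D=O(d\ln T)$.*

*Proof.* Take a $\delta$-eluder sequence with feature vectors $x_1,\dots,x_m$, and let $V_l=\frac{\delta^2}4I+\sum_{l'<l}x_{l'}x_{l'}^\top$. For each $l$ there is a vector $g$ with $\|g\|_2\le2$, $g^\top V_lg\le2\delta^2$ and $|x_l^\top g|>\delta$. By Cauchy–Schwarz, $x_l^\top V_l^{-1}x_l>1/2$, so $\det V_{l+1}\ge\frac32\det V_l$. Bounding $\det V_{m+1}$ through its trace gives

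$$(3/2)^m\le\Big(1+\frac{4m}{d\delta^2}\Big)^d .$$

For $\delta>1/(2T)$, this implies $m=O(d\ln T)$. ∎
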